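# The Price of Mixing Large and Small Updates: A Tight Second-Order Bound on Age of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sources that share a wireless channel often send updates of very different lengths. For a single-hop network with independent unreliable links, Zhao, Tripathi and Kadota proved a square-root lower bound $L_B$ on the weighted Age of Information (AoI) and gave a policy within a factor 3 of it. We determine how far this factor can be reduced when the square-root allocation gives no source more than a fraction $\delta$ of the channel. First, we derive a lower bound for all policies that accounts for contention between large and small updates. Second, we construct a randomized policy with a guarantee of the same form. Third, we show that the two bounds meet in the worst case. Over all weights, lengths and reliabilities, the supremum of the ratio of the optimal AoI to $L_B$ is $1+\delta\ln(1/\delta)+O(\delta)$. With at most $K$ classes of sources it is $1+2K(1-\delta^{1/(2K)})\delta+O(\delta)$, uniformly in $K$. The extremal networks have reliable links and widely separated lengths. On them, relaxing the access constraint to a time average certifies a ratio of at most $1+2\delta$.

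## I. Introduction

A base station (BS) that monitors a vehicle or a factory floor receives readings that fit in one packet alongside images that need thousands. The freshness of its view is commonly measured by the Age of Information (AoI). Zhao, Tripathi and Kadota [1] studied this setting with $N$ sources, where source $i$ has weight $\alpha_i$, link reliability $p_i$ and updates of $L_i$ packets. They proved a lower bound $L_B$ and showed that a Switching Randomized Policy (SRP) is within a factor 3 of it. Their Max-Weight policy does better in simulation, but the ratio originally stated for it is at least 6.

No factor below 3 holds for all networks. With one source of length $L$ and a reliable link, the optimum is $(3L-1)/2$ while $L_B=(L+1)/2$. That source, however, occupies the whole channel. We ask for the best factor when every source needs only a small share of it.

To see the difficulty, take reliable links and $\alpha_i=1/L_i$, so that every source has share $1/N$. If the lengths are equal, sending whole updates in turn gives a ratio below $1+2/N$. The excess is the service time of the one update in progress. Now give a few sources much longer updates. Sending those updates without pause blocks everyone else, while spreading them out keeps a second update in progress. We show that no policy escapes this choice. Each new class of lengths can cost another $2/N$, until the total saturates at $(\ln N)/N$, as Table I shows.

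**Table I.** Ratio to $L_B$ for $N$ sources with equal shares and reliable links.

| Quantity | Ratio |
|---|---|
| Optimum with the access constraint imposed only on average | at most $1+2/N$ |
| Optimum, worst choice of $K$ lengths, $K$ fixed | at least $1+(2K-o(1))/N$ |
| Optimum, worst choice of lengths | $1+(\ln N+O(1))/N$ |
| Optimal SRP [1], as the lengths grow | tends to $3$ |

**Main Contributions.** Let every share be at most $\delta$.

- We prove a *lower bound for all policies* that captures contention between different time scales (Theorem 3). It allows arbitrary weights, lengths and reliabilities.
- We construct a *policy with ratio at most* $1+\delta\ln(1/\delta)+O(\delta)$ (Theorems 4 and 5). The error term does not depend on the number of sources or on their parameters.
- We show that this ratio is *optimal up to $O(\delta)$*, and find its dependence on the number of classes to the same precision (Theorem 5). For long updates in well-separated classes, the two bounds agree up to $O(\delta)$ on each individual network (Corollary 6).

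These results are asymptotic in $\delta$, and we have not optimized the absolute constants.

**Related Work.** The closest work is [1], which extends the single-packet bound and factor-2 randomized policy of [2]. For single-packet updates and a fixed number of classes, Jiang [3] showed by fluid limits that the square-root bound is tight to first order. Maatouk *et al.* [4] proved asymptotic optimality of Whittle's index when the number of channels grows with $N$. These limits keep the classes fixed, so they do not address the worst case over update lengths.

For unequal lengths, Zhou and Saad [5] study the structure of the Bellman equation. Tang *et al.* [6] and Mukherjee *et al.* [7] derive no-switching heuristics from time-average relaxations in the spirit of Whittle [8]. To our knowledge, neither a ratio tending to 1 uniformly over lengths and reliabilities nor the logarithmic lower bound appears in the literature.

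Our policy borrows three familiar devices: priority for short periods [9], rounding of periods as in perfectly periodic scheduling [10], and stratified sampling. A logarithm of the same origin as ours appears in the mean residence time of preemptive shortest-job-first queues [11]. That formula describes one discipline, whereas our lower bound must cover every policy.

Sec. II fixes the model. Sec. III gives the lower bound and Sec. IV the policy. Sec. V combines them, and the appendices contain the full proofs.

## II. Network Model

**Updates and Transmissions.** We use the model of [1]. In slot $t$ the BS selects at most one source, and $u_i(t)=1$ indicates that it selects source $i$. The attempt delivers one packet with probability $p_i\in(0,1]$, independently of the past, in which case $d_i(t)=1$. A source keeps its update fresh until the first packet is received. It then keeps that update until all $L_i$ packets have arrived. Policies are non-anticipative. They may randomize, idle, and switch sources in any slot.

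**Age of Information.** If the first and last packets of an update arrive in slots $t'$ and $t$, its *service time* is $S=t-t'$ and the age becomes $h_i(t+1)=S+1$. In all other slots the age grows by one, starting from $h_i(1)=1$. For weights $\alpha_i>0$, let

$$J^\pi=\limsup_{T\to\infty}\frac1{TN}\sum_{t=1}^T\sum_{i=1}^N\alpha_i\,\mathbb E[h_i(t)],\qquad J^*=\inf_\pi J^\pi .$$

**Shares and Periods.** An update of source $i$ needs $s_i=L_i/p_i$ attempts on average. Put $\Phi=\sum_j\sqrt{\alpha_js_j}$. The *share* and the *period* of source $i$ are

$$\mu_i=\sqrt{\alpha_is_i}\,/\,\Phi,\qquad \tau_i=s_i/\mu_i .$$

Throughout, $\delta\le1$ is an upper bound on all shares. Sources with the same period form a *class*, so identical sources belong to the same class. We write

$$\rho(\tau)=\sum_{j:\,\tau_j\ge\tau}\mu_j,\qquad \kappa_i=1-1/L_i .$$

**Optimality Gap.** Let $L_0=\Phi^2/(2N)$. The lower bound and the SRP guarantee of [1] give

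$$L_B:=L_0+\frac1{2N}\sum_i\alpha_i\ \le\ J^*\ \le\ 3L_0 .\tag{1}$$

Since $\alpha_i=\Phi^2\mu_i^2/s_i$, we have $L_0\le L_B\le(1+\delta)L_0$. We measure a policy by its gap

$$G^\pi=(J^\pi-L_B)/L_0,\qquad G^*=\inf_\pi G^\pi .$$

Our age convention and (1) follow the revised version of [1]. The original version counts every age as one slot larger. This adds at most $2\delta L_0$ to every $J^\pi$, which our $O(\delta)$ terms absorb.

All constants in $O(\cdot)$ are absolute. We often use the telescoping bound

$$\sum_{c\ge1}\frac{z_c-z_{c-1}}{z_c^2}\le\frac1{z_0}\qquad\text{for }0<z_0\le z_1\le\cdots .\tag{2}$$

## III. Lower Bound

We first write the gap as a sum of nonnegative costs, one for each update.

**Inter-delivery Time and Service Time.** Fix a horizon $T$. Let source $i$ complete updates in slots $t_i[1]<\dots<t_i[M_i]\le T$, with service times $S_i[m]$. Set $t_i[0]=S_i[0]=0$ and $t_i[M_i+1]=T$. Let $I_i[m]=t_i[m+1]-t_i[m]$, and define

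$$\mathcal E_T=\sum_i\frac{s_i}{T}\,\mathbb E\sum_{m=0}^{M_i}\left[\Big(\frac{I_i[m]}{\tau_i}-1\Big)^2+\frac{2S_i[m]I_i[m]}{\tau_i^2}\right].\tag{3}$$

**Proposition 1.** *Every policy satisfies $\sum_is_i\mathbb E[M_i]\le T$ and $G^\pi\ge\limsup_T\mathcal E_T$. The second inequality is an equality if the policy never idles.*

*Proof.* The sample-path calculation of [1] gives $\sum_{t\le T}(2h_i(t)-1)=\sum_m(I_i[m]^2+2S_i[m]I_i[m])$. Using $\alpha_i=\Phi^2s_i/\tau_i^2$, $\sum_mI_i[m]=T$ and $\sum_i\mu_i=1$, we obtain

$$G^\pi=\limsup_T\Big(\mathcal E_T+1-\frac1T\sum_is_i\,\mathbb E[M_i+1]\Big).$$

Moreover $L_iM_i\le\sum_td_i(t)\le L_i(M_i+1)$ and $\mathbb E d_i(t)=p_i\mathbb Eu_i(t)$. Hence $s_i\mathbb E[M_i]\le\sum_t\mathbb Eu_i(t)\le s_i\mathbb E[M_i+1]$. Summing over $i$ proves all three claims. ∎

**Remark 2.** In (3), service time has a linear cost and irregular deliveries have a quadratic cost. A large update can be sped up by taking capacity from the sources with much shorter periods, but those sources then pay the quadratic cost. The next theorem balances the two costs on all time scales at once.

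**Theorem 3.** *Consider any network with shares at most $\delta\le1/4$. For every policy $\pi$ and every $\eta\in[2\sqrt\delta,1]$,*

$$G^\pi\ \ge\ 2\big(1-2\delta^{1/4}\big)\sum_{i=1}^N\frac{\kappa_i\,\mu_i^2}{\rho(\delta^7\tau_i)+\eta}\ -\ \frac{60\,\delta^2}{\eta^2}.\tag{4}$$

*Proof.* We average the capacity withheld from the sources over nested blocks of time. Fast service on a given time scale forces this average to be large or to fluctuate on that scale. Fluctuations on different scales are orthogonal, so the quadratic cost in (3) must pay for each of them separately. Appendix A gives the full argument. ∎

## IV. Insertion Policy

The policy builds a schedule from the longest period to the shortest, inserting each group of sources into the schedule of the earlier groups. In this section $\delta\le1/2500$ and $\eta=5\sqrt\delta\le1/10$.

**Groups.** Round each $\tau_i$ up to an integer power of $1+\eta$, and let $\theta_1>\dots>\theta_n$ be the resulting values. Group $c$ consists of the sources rounded to $\theta_c$. For such a source put $y_i=s_i/\theta_c\in[\mu_i/(1+\eta),\mu_i]$. Let $X_c$ be the sum of $y_i$ over group $c$.

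**Tapes.** A *tape* is an interval of virtual time, starting at 0, with a piecewise constant *density* $R(v)\ge0$. The *work* in a subset is the integral of $R$ over it. Points of density zero are *blank*. Tape 0 is the blank interval $[0,H)$, where $H$ is a large parameter.

Step $c=1,\dots,n$ turns tape $c-1$ into tape $c$. With $P(v)=\max\{\eta,\,R(v)+X_c\}$, it has three parts.

1. *Mark.* Cut the circle $\mathbb R/\theta_c\mathbb Z$ into arcs of lengths $s_j/X_c$, one for each source $j$ of the group. Rotate all arcs by one uniform angle. Then choose a point $\phi_j$ uniformly in each arc, independently. The *marks* of $j$ are the points of tape $c-1$ congruent to $\phi_j$ modulo $\theta_c$.
2. *Contract.* Multiply the length element at $v$ by $1-X_c/P(v)$. Blank points remain blank, and all other points receive density $P(v)$. Nonzero densities are always at least $\eta$, so at these points the factor equals $R(v)/P(v)$ and work is preserved.
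3. *Insert.* At each mark $v$ of $j$, insert a *piece* of density $P(v)$ and length $Z/P(v)$. It represents one new update of $j$, and $Z$ is the number of attempts that this update takes to collect $L_j$ successes. Each successive unit of its work is one attempt.

The *image* of an interval consists of its contracted copy and the pieces inserted at its marks. It is again an interval. Images on later tapes are defined by iteration.

**Transmission.** The BS makes the attempts of tape $n$ in the order of their left endpoints, one per slot. This completes one *frame*, and the BS starts again with fresh randomness. It never idles.

Marks are located by their distance from the left end of the tape. The outcome of an attempt therefore affects each tape only to the right of that attempt. Hence the next source to serve is determined by the $\phi_j$ and the outcomes already observed, and the policy is non-anticipative.

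**Theorem 4.** *Consider any network with shares at most $\delta\le1/2500$. For all sufficiently large $H$, the Insertion Policy satisfies*

$$G^\pi\ \le\ 2\sum_{i=1}^N\frac{\mu_i^2}{\rho(\tau_i)+\sqrt\delta}+O(\delta).\tag{5}$$

*Proof.* The length of the image of an interval is a martingale over the steps. Its mean controls service times, and its variance controls the regularity of deliveries. The floor $\eta$ on the density prevents very slow service. It also distorts the final time scale by order $\eta$, which costs only $O(\eta^2)=O(\delta)$. Appendix B gives the full argument. ∎

For $\delta>1/2500$, the bound (5) holds for $G^*$ by (1).

## V. Worst-Case Networks

For $K\in\{1,2,\dots,\infty\}$, let $\Gamma(\delta,K)$ be the supremum of $J^*/L_B$ over all networks with shares at most $\delta$ and at most $K$ classes. It is the best optimality ratio that can be proved against $L_B$ on these networks.

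**The Extremal Family.** Given $N$ and $k$, set $N_0=0$ and $N_c=\lceil N^{1/2+c/(2k)}\rceil$ for $c=1,\dots,k$. For $N_{c-1}<i\le N_c$, let

$$p_i=1,\qquad L_i=N^{8(k-c+1)},\qquad\alpha_i=1/L_i .\tag{6}$$

All shares equal $1/N$, and each class consists of identical sources.

**Theorem 5.** *Uniformly over $\delta\in(0,1]$ and $K\ge1$,*

$$\Gamma(\delta,K)=1+2K\big(1-\delta^{1/(2K)}\big)\,\delta+O(\delta),\qquad\Gamma(\delta,\infty)=1+\delta\ln\frac1\delta+O(\delta).$$

*Moreover, for each fixed $k$, the networks (6) satisfy $J^*/L_B\ge1+(2k-o(1))/N$ as $N\to\infty$.*

**Corollary 6.** *Suppose that all shares are at most $\delta\le1/4$, that every $L_i\ge\ln(1/\delta)$, and that distinct periods differ by a factor greater than $\delta^{-7}$. Then, with no further condition on weights or reliabilities,*

$$G^*=2\sum_{i=1}^N\frac{\mu_i^2}{\rho(\tau_i)+\sqrt\delta}+O(\delta).$$

*Proof.* For the theorem, we bound (5) by the inequality of arithmetic and geometric means and evaluate (4) on the family (6). For the corollary, we compare (4) and (5) directly. Appendix C gives both calculations. ∎

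**Remark 7.** Suppose that the constraint $\sum_iu_i(t)\le1$ is imposed only on time average. In (6), each source can then send an uninterrupted update every $NL_i$ slots, which gives a gap below $2/N$. No lower bound that remains valid under this relaxation can exceed $(1+2/N)L_B$. For $k=\lceil\ln^2N\rceil$, the true gap is $(\ln N+O(1))/N$.

## VI. Conclusion

When all shares are at most $\delta$, the factor 3 of [1] can be replaced by $1+\delta\ln(1/\delta)+O(\delta)$, and no policy improves the coefficient of the logarithm. The obstruction is contention between time scales, and it is present even on reliable links. We have not determined the $O(\delta)$ term. Our two bounds can also differ on an individual network whose periods lie within polynomial factors in $1/\delta$ of one another. Closing that difference, and attaining (5) with an index rule, remain open.

## Appendix A: Proof of Theorem 3

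Let $\sigma=\delta^{1/4}$ and $\Lambda=\lceil\delta^{-2}\rceil$, so that $\Lambda^3\le\delta^{-7}$. *Band* $c\ge0$ is the set $\mathcal B_c$ of sources with $\Lambda^c\le\tau_i<\Lambda^{c+1}$. Sums over $c$ run over the nonempty bands.

For $k\ge0$, divide the slots into consecutive *level-$k$ blocks* of length $\Lambda^k$. Level $-1$ means level 0. We use levels up to two above the highest band, and take $T$ divisible by the largest block length.

For a process $g(t)$, let $[g]_k(t)$ be its average over the level-$k$ block containing $t$, on the same sample path. Let $\langle g\rangle=T^{-1}\sum_{t\le T}\mathbb Eg(t)$. In this appendix $o(1)$ refers to $T\to\infty$.

**Step 1: Separating the two costs.** Define

$$Q=\sum_i\frac{s_i}T\,\mathbb E\sum_m\Big(\frac{I_i[m]}{\tau_i}-1\Big)^2,\qquad A=\sum_i\frac{\mu_i}T\,\mathbb E\sum_m\min\{S_i[m],\sigma\tau_i\}.$$

With $a=I/\tau-1$ and $b=\min\{S/\tau,\sigma\}$, a summand of (3) is at least

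$$a^2+2b(1+a)\ge a^2/2+2b-2b^2\ge a^2/2+2(1-\sigma)b.$$

Therefore

$$\mathcal E_T\ge Q/2+2(1-\sigma)A.\tag{7}$$

**Step 2: Every source uses its share in long blocks, up to a deficit.** For $t_i[m]<t\le t_i[m+1]$, let $e_i(t)=(\mu_i-s_i/I_i[m])^+$. Put $D=\sum_ie_i$.

Over an inter-delivery interval of length $I>\tau_i$, the sum of $e_i^2/\mu_i$ equals $s_i(\tau_i/I)(I/\tau_i-1)^2$. Over any other interval it is zero. Cauchy–Schwarz gives $D^2\le\sum_ie_i^2/\mu_i$, and hence

$$\langle D^2\rangle\le Q.\tag{8}$$

Call a slot *open* for $i$ if, when it begins, an update of $i$ is partly received. Let $u_i^{\rm o}$ and $d_i^{\rm o}$ be the restrictions of $u_i$ and $d_i$ to open slots.

Suppose that a level-$k$ block contains exactly $r$ whole inter-delivery intervals that end in a delivery. It then meets at most $r+2$ intervals. The sum of $\mu_i-e_i$ over each interval is at most $s_i$, so $(r+2)s_i\ge\Lambda^k(\mu_i-[e_i]_k)$. The block also contains at least $rL_i$ packet receptions, of which at least $r(L_i-1)$ are in open slots. Thus

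$$[u_i]_k\ge\mu_i-[e_i]_k-\epsilon_{i,k},\qquad[u_i^{\rm o}]_k\ge\kappa_i\mu_i-[e_i]_k-\epsilon_{i,k},\tag{9}$$

where

$$\epsilon_{i,k}=2s_i\Lambda^{-k}+\big|[u_i-d_i/p_i]_k\big|+\big|[u_i^{\rm o}-d_i^{\rm o}/p_i]_k\big|.$$

Both $u_i-d_i/p_i$ and $u_i^{\rm o}-d_i^{\rm o}/p_i$ are martingale differences, with second moments at most $\mathbb Eu_i(t)/p_i$. Their block averages therefore have mean square at most $\langle u_i\rangle s_i\Lambda^{-k}$.

If $i\in\mathcal B_c$ and $k=c+1+j$ with $j\ge1$, then $s_i\Lambda^{-k}\le\mu_i\delta^{2j}$. Hence $\langle\epsilon_{i,k}\rangle\le2\mu_i\delta^{2j}+2\delta^j\sqrt{\mu_i\langle u_i\rangle}$. Since $\sum_i\sqrt{\mu_i\langle u_i\rangle}\le1$, we get

$$\sum_c\sum_{i\in\mathcal B_c}\sum_{k\ge c+2}\langle\epsilon_{i,k}\rangle\le6\delta.\tag{10}$$

**Step 3: Early and late service.** An open slot of $i$ is *early* if it comes at most $\sigma\tau_i$ slots after the first packet of the update, and *late* otherwise. Split $u_i^{\rm o}=u_i^{\rm early}+u_i^{\rm late}$ accordingly.

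The first late slot of an update is a stopping time. From then on, the update uses at most $s_i$ attempts in expectation. Each completed update with a late slot contributes $\sigma s_i/T$ to the sum defining $A$, and each source has at most one uncompleted update. Therefore

$$\sum_i\langle u_i^{\rm late}\rangle\le A/\sigma+o(1).\tag{11}$$

Let $a_c(t)\in[0,\delta]$ be the largest share among the sources of $\mathcal B_c$ that have an early slot in the level-$(c-1)$ block containing $t$. Set $a_c(t)=0$ if there is no such source.

The early slots of an update are consecutive. The level-$(c-1)$ blocks that meet them thus have total length at most $\min\{S,\sigma\tau_i\}+2\tau_i/\Lambda$. Using $\sum_is_i\mathbb E[M_i]\le T$, we obtain

$$\sum_c\langle a_c\rangle\le A+2\delta^2+o(1).\tag{12}$$

**Step 4: Contention limits the speed of service.** Let $r_c$ be the total share of bands $c-2$ and above. Apply the first inequality of (9), at level $c-1$, to all sources in bands $c-3$ and below. Since at most one source transmits per slot,

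$$\sum_{i\in\mathcal B_c}[u_i]_{c-1}\le r_c+[D]_{c-1}+\epsilon_c'.$$

Here $\epsilon'_c$ is the sum of the errors $\epsilon_{j,c-1}$ of those sources, and (10) gives $\sum_c\langle\epsilon_c'\rangle\le6\delta$. Define

$$Y_c=\sum_{i\in\mathcal B_c}\mu_iu_i^{\rm early},\qquad\Delta_c=[D]_{c-1}-[D]_{c+2},\qquad W_c=r_c+\eta+[D]_{c+2}.$$

We have $[Y_c]_{c-1}\le a_c\sum_{i\in\mathcal B_c}[u_i]_{c-1}$ and $\Delta_c\le\eta+\Delta_c^2/(4\eta)$. It follows that

$$[Y_c]_{c-1}\le a_cW_c+\delta\Big(\frac{\Delta_c^2}{4\eta}+\epsilon_c'\Big).$$

The increments $[D]_k-[D]_{k+1}$ are orthogonal with respect to $\langle\cdot\rangle$, and each occurs in at most three of the $\Delta_c$. By (8), $\sum_c\langle\Delta_c^2\rangle\le3Q$.

Now divide the last display by $W_c\ge\eta$, which is constant on level-$(c+2)$ blocks. Averaging, summing over $c$, and using (12) and $\eta^2\ge4\delta$ gives

$$\sum_c\Big\langle\frac{[Y_c]_{c+2}}{W_c}\Big\rangle\le A+\frac{3Q}{16}+2\delta^2+\frac{6\delta^2}\eta+o(1).\tag{13}$$

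**Step 5: Concluding the bound.** Let $m_c=\sum_{i\in\mathcal B_c}\kappa_i\mu_i^2$ and $F=\sum_cm_c/(r_c+\eta)$. The second inequality of (9) gives

$$[Y_c]_{c+2}\ge m_c-\delta\sum_{i\in\mathcal B_c}\big([e_i]_{c+2}+[u_i^{\rm late}]_{c+2}+\epsilon_{i,c+2}\big).$$

Convexity and $\langle D\rangle\le\sqrt Q$ give

$$\langle1/W_c\rangle\ge(r_c+\eta)^{-1}-\sqrt Q\,(r_c+\eta)^{-2}.$$

By (2), $\sum_cm_c(r_c+\eta)^{-2}\le\delta/\eta$. Together with (10) and (11), this shows that the left side of (13) is at least

$$F-\frac\delta\eta\Big(2\sqrt Q+\frac A\sigma+6\delta\Big)-o(1).$$

Since $\delta/(\eta\sigma)\le\sigma$ and $\eta\le1$, we conclude that

$$F\le(1+\sigma)A+\frac{3Q}{16}+\frac{2\delta}\eta\sqrt Q+\frac{14\delta^2}{\eta^2}+o(1).$$

Multiply by $2(1-\sigma)/(1+\sigma)$, which lies between $2(1-2\sigma)$ and 2. Then use $4\delta\sqrt Q/\eta\le Q/8+32\delta^2/\eta^2$ and (7). The result is

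$$2(1-2\sigma)F\le\mathcal E_T+60\delta^2/\eta^2+o(1).$$

For $i\in\mathcal B_c$, every source counted in $r_c$ has period greater than $\tau_i\Lambda^{-3}$, so $r_c\le\rho(\delta^7\tau_i)$. Proposition 1 now gives (4) when $\sigma\le1/2$. When $\sigma>1/2$, the right side of (4) is negative and the claim is immediate. ∎

## Appendix B: Proof of Theorem 4

Write $\rho_c=X_1+\dots+X_c$ and $\bar P_c=\rho_c+\eta$. Let $w_c$ be the sum of $y_j^2/L_j$ over group $c$. We will use

$$\frac1{1+\eta}\le\rho_n\le1,\qquad w_c\le\delta X_c,\qquad\sum_{j\text{ in group }c}s_j^2\le\delta X_c\theta_c^2,\qquad\sum_c\frac{X_c}{\bar P_c^2}\le\frac1\eta.\tag{14}$$

The number of attempts $Z$ of an update of source $j$ has mean $s_j$ and variance at most $s_j^2/L_j$.

By induction, the function $P$ of step $c$ and all nonzero densities on tape $c$ lie in $[\eta,\bar P_c]$. Thus $f:=1/P-1/\bar P_c$ lies in $[0,1/\eta]$. The *past* at step $c$ means everything drawn in earlier steps. Each $\phi_j$ is uniform on its circle, so every $g\ge0$ determined by the past satisfies

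$$\mathbb E\Big[\sum_{\text{marks }v\text{ of }j}g(v)\ \Big|\ \text{past}\Big]=\frac1{\theta_c}\int_{\text{tape }c-1}g.\tag{15}$$

**Step 1: The density at a typical point.** The *depth* $k(v)$ of a point is the number of pieces whose image contains it.

Define a Markov chain $(R_c,k_c)$ starting from $(0,0)$. At step $c$, put $P_c=\max\{\eta,R_{c-1}+X_c\}$. With probability $X_c/P_c$ there is a *hit*, and the state becomes $(P_c,k_{c-1}+1)$. Otherwise the depth is unchanged, and $R_c$ equals $P_c$ if $R_{c-1}>0$ and equals 0 if not. Let $f_c=1/P_c-1/\bar P_c$.

**Lemma 8.** *For every $g\ge0$, we have $\mathbb E\int_{\text{tape }c}g(R,k)=H\,\mathbb Eg(R_c,k_c)$. Moreover,*

$$\mathbb Ef_c^2=O\big(\eta^2\bar P_c^{-4}\big),\qquad\mathbb EP_c^{-1}\le\bar P_c^{-1}+O\big(\eta\bar P_c^{-2}\big),\qquad\mathbb EP_c^{-2}\le\bar P_c^{-2}+O\big(\eta\bar P_c^{-3}\big),$$

*and $\mathbb E(R_n-1)^2=O(\eta^2)$ and $\mathbb Ek_c^2\le2/\eta^2$.*

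*Proof.* A length element $dv$ contracts to $(1-X_c/P)\,dv$. By (15), it also receives pieces of expected length $(X_c/P)\,dv$, with density $P$ and depth one greater. The first claim follows by induction.

Let $V=\rho_a$, where $a\in\{0,\dots,n\}$ is the number of steps before the first hit. The probability of no hit in the first $c$ steps is $\prod_{j\le c}(1-X_j/\eta)^+\le e^{-\rho_c/\eta}$. Hence $V/\eta$ is stochastically dominated by a unit exponential variable.

From the first hit onward, every step adds at least its $X_c$ to the density. Before that hit, $\rho_c\le V$. In both cases $P_c\ge\max\{\eta,\rho_c-V\}$. It follows that $\bar P_c-P_c\le V+\eta$ and $\bar P_c/P_c\le2+V/\eta$, so

$$0\le f_c\le\eta\,(2+V/\eta)^2\,\bar P_c^{-2}.$$

This gives the three displayed estimates. Similarly, $\rho_n-V\le R_n\le\rho_n+\eta$, so $|R_n-1|\le V+\eta$. Finally, the conditional probability of a hit at step $c$ is at most $X_c/\eta$. Expanding the square gives $\mathbb Ek_c^2\le\eta^{-1}+\eta^{-2}$. ∎

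**Step 2: The effect of one step on an interval.**

**Lemma 9.** *Let $J$ be an interval of tape $c-1$ determined by the past. Let $\ell$ be its length and $\ell'$ the length of its image. Given the past, $\ell'$ has mean $\ell$ and variance at most*

$$\frac{\delta^2\theta_c^2}{\bar P_c^2}+2\delta X_c(\ell+\theta_c)\int_Jf^2+\theta_cw_c\int_JP^{-2}.\tag{16}$$

*If $P$ is constant on $J$, the variance is also at most $2\delta X_c\theta_c\ell/P^2$.*

*Proof.* Write $\ell'-\ell=\xi+\zeta$, where

$$\xi=\sum_j\sum_v\frac{s_j}{P(v)}-X_c\int_J\frac1P,\qquad\zeta=\sum_j\sum_v\frac{Z_v-s_j}{P(v)},\tag{17}$$

and $v$ runs over the marks of $j$ in $J$. Given all marks, $\zeta$ has mean zero. By (15), its second moment is at most the last term of (16).

Now condition on the rotation. The sources are then independent, and the marks of $j$ have intensity $X_c/s_j$ on the periodic copies of its arc. The arcs partition the circle, so $\xi$ has mean zero.

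Let $\nu_j$ be the number of marks of $j$ in $J$. Writing $1/P=1/\bar P_c+f$, we see that the conditional variance of $\xi$ is at most

$$2\sum_js_j^2\Big(\frac{\operatorname{Var}\nu_j}{\bar P_c^2}+\mathbb E\Big[\Big(\sum_vf(v)\Big)^2\Big]\Big).$$

The count $\nu_j$ takes at most two consecutive values. It is constant unless the arc of $j$ contains an endpoint of $J$ modulo $\theta_c$. At most two sources therefore contribute to the first part, each with variance at most $1/4$. Since $s_j\le\delta\theta_c$, this gives the first term of (16).

For the second part, use $(\sum_vf)^2\le(\ell/\theta_c+1)\sum_vf^2$, average over the rotation, and apply (14) and (15).

If $P$ is constant on $J$, use $\operatorname{Var}\nu_j\le\mathbb E\nu_j$ instead. Then each of $\xi$ and $\zeta$ has variance at most $\sum_js_j^2\ell/(\theta_cP^2)$, and (14) gives the last claim. ∎

**Step 3: Reduction to cells.** Fix a source $i$ in group $b$. A *cell* is an interval $[v,v+\theta_b)$ of tape $b-1$ between two consecutive marks of $i$. For a quantity $\chi\ge0$ attached to cells, put

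$$\mathbb E_i\chi=\frac{\theta_b}H\,\mathbb E\sum_{\text{cells}}\chi .$$

By (15) and Lemma 8, $\mathbb E_i1\le1$. The images of the cells are disjoint, so

$$\mathbb E_i\int_{\text{image on tape }c}g(R)\le\theta_b\,\mathbb Eg(R_c).\tag{18}$$

For a cell, let $S$ be the service time of the update at its left mark. Let $I$ be the time from the delivery of that update to the next delivery of $i$. The corresponding summand of (3) is at most

$$\psi=\big((I+S)/\tau_i-1\big)^2+2S/\tau_i.$$

Only the last update of $i$ in each frame has no cell. We check that its expected summand is bounded independently of $H$.

After step 1, every tape has work at least $\lfloor H/\theta_1\rfloor$ and density at most 2. So for large $H$, every source has a mark in every frame. For the last update, $I+S$ is then at most $n$ plus the final work in the images of two intervals of length at most $\theta_b$. One lies at the end of tape $b-1$ of this frame, and the other at the start of tape $b-1$ of the next. An interval of length $\ell$ receives at most $\ell/\theta_c+1$ pieces per source in step $c$, each of length at most $Z/\eta$. By induction over the steps, both works have second moments bounded independently of $H$.

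A frame lasts $\rho_nH$ slots on average. Proposition 1 and the renewal–reward theorem now give

$$G^\pi\le\frac1{\rho_n}\sum_iy_i\,\mathbb E_i\psi+o(1)\qquad(H\to\infty).\tag{19}$$

**Step 4: From virtual time to slots.** Between the left endpoints of two attempts of one update, the final tape contains only whole attempts. Thus $S$ is exactly the work between the left endpoints of its first successful attempt and its last attempt.

On tape $b$, this interval has mean length $\kappa_is_i/P(v)$. Later steps preserve the mean, and final densities are at most $1+\eta$. By (15),

$$\mathbb E_iS\le(1+\eta)\,\kappa_is_i\,\mathbb EP_b^{-1}.\tag{20}$$

Let $\Omega$ be the work in the final image of the cell. Let $U,U'$ be the works in the final images of the pieces at its two marks, and let $k,k'$ be the depths of those marks.

The number of attempts that start before a piece exceeds the work before it by the unfinished work of the attempts that straddle it. This excess lies between 0 and the depth of its mark. Consequently,

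$$|I+S-\Omega|\le U+U'+k+k'.\tag{21}$$

Since $\theta_b\ge1/\delta$, Lemma 8 and (15) show that $\mathbb E_ik^2$ and $\mathbb E_ik'^2$ are $O(\delta)\theta_b^2$.

A piece of $i$ has initial length at most $Z/\eta$. In step $c>b$, the function $P$ is constant on its image and is at least $\eta+\rho_c-\rho_b$. By the last claim of Lemma 9 and (2), its final length has second moment at most

$$2s_i^2/\eta^2+2\delta\theta_bs_i/\eta^2\le4\delta^2\theta_b^2/\eta^2 .$$

Hence $\mathbb E_iU^2$ and $\mathbb E_iU'^2$ are also $O(\delta)\theta_b^2$.

Let $\ell_c$ be the length of the image of the cell on tape $c$. Then $\Omega\le(1+\eta)\ell_n$. Applying Cauchy–Schwarz on a subinterval of length $\min\{\ell_n,\theta_b\}$ also gives

$$\theta_b-\Omega\le|\ell_n-\theta_b|+\Big(\theta_b\int_{\text{final image}}(R-1)^2\Big)^{1/2}.$$

Combine these two bounds with (18), (21), Lemma 8 and $|\theta_b-\tau_i|\le\eta\theta_b$. We obtain

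$$|I+S-\tau_i|\le(1+\eta)|\ell_n-\theta_b|+\mathcal R,\qquad\mathbb E_i\mathcal R^2=O(\delta)\theta_b^2 .$$

Put $q_{i,c}=\mathbb E_i(\ell_c/\theta_b-1)^2$. The inequality $(x+z)^2\le\frac32x^2+3z^2$ and (20) yield

$$\mathbb E_i\psi\le(1+\eta)^2\Big[\tfrac32(1+\eta)^2q_{i,n}+2\kappa_iy_i\,\mathbb EP_b^{-1}\Big]+O(\delta).\tag{22}$$

**Step 5: The length of a cell.** Step $b$ needs separate treatment, because the cell $J$ depends on $\phi_i$. The cell contains exactly one mark $v_j$ of each source in group $b$. Since $\sum_js_j=X_b\theta_b$, we may replace $1/P$ by $f$ in the expression (17) for $\xi$.

Condition on the past, the rotation and $\phi_i$. For $j\ne i$, the marks $v_j$ are independent and uniform on disjoint subintervals $J_j\subset J$ of lengths $s_j/X_b$. Each term $s_jf(v_j)-X_b\int_{J_j}f$ therefore has mean zero. The rest of $\xi$ is fixed by the conditioning, and is the difference of two numbers in $[0,s_i/\eta]$.

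Summing over cells with (15), and adding the variance of $\zeta$, gives

$$q_{i,b}\le\delta^2/\eta^2+\delta X_b\,\mathbb Ef_b^2+w_b\,\mathbb EP_b^{-2}.$$

For $c>b$, apply Lemma 9 to the image $J$ of the cell, of length $\ell=\ell_{c-1}$. We have $\ell+\theta_c\le3\theta_b+(\ell-2\theta_b)^+$ and $\ell(\ell-2\theta_b)^+\le(\ell-\theta_b)^2$. Since $f\le1/\eta$,

$$(\ell+\theta_c)\int_Jf^2\le3\theta_b\int_Jf^2+\frac{(\ell-\theta_b)^2}{\eta^2}.$$

With (18), this gives the recursion

$$q_{i,c}\le\Big(1+\frac{2\delta X_c}{\eta^2}\Big)q_{i,c-1}+\frac{\delta^2\theta_c^2}{\bar P_c^2\theta_b^2}+6\delta X_c\,\mathbb Ef_c^2+w_c\,\mathbb EP_c^{-2}.$$

The product of all the multipliers is at most $e^{2/25}<1.09$. The rounding of periods gives $\sum_{c>b}\theta_c^2/\theta_b^2\le1/(2\eta)$. Hence

$$q_{i,n}\le1.09\Big[\frac{\delta^2}{\eta^2}+\frac{\delta^2}{2\eta\bar P_b^2}+\sum_{c\ge b}\big(6\delta X_c\,\mathbb Ef_c^2+w_c\,\mathbb EP_c^{-2}\big)\Big].$$

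Multiply by $y_i$ and sum over all sources. By (14), the first two terms contribute $O(\delta^2/\eta^2)=O(\delta)$. The term of index $c$ in the sum receives total weight $\rho_c\le\bar P_c$. By Lemma 8, its weighted value is at most $w_c/\bar P_c+O(\delta\eta X_c/\bar P_c^2)$. Using (14) once more, and writing $b(i)$ for the group of $i$, we find

$$\sum_iy_iq_{i,n}\le1.09\sum_i\frac{y_i^2}{L_i\bar P_{b(i)}}+O(\delta).\tag{23}$$

**Step 6: Concluding the bound.** Lemma 8 and (14) also give

$$\sum_i\kappa_iy_i^2\,\mathbb EP_{b(i)}^{-1}\le\sum_i\frac{\kappa_iy_i^2}{\bar P_{b(i)}}+O(\delta).$$

Substitute this and (23) into (22) and (19). Since $\frac32(1.1)^2(1.09)<2$ and $\kappa_i+1/L_i=1$, we obtain for large $H$

$$G^\pi\le2(1+\eta)^3\sum_i\frac{y_i^2}{\bar P_{b(i)}}+O(\delta).$$

Finally, $y_i\le\mu_i$ and $\bar P_{b(i)}\ge(\rho(\tau_i)+\sqrt\delta)/(1+\eta)$. The sum in (5) is at most $\sqrt\delta$, so the factor $(1+\eta)^4$ changes it by $O(\delta)$. This proves (5). ∎

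## Appendix C: Proofs of Theorem 5 and Corollary 6

For $a\ge0$, let $g_K(a)=K(1-e^{-a/K})$ and $g_\infty(a)=a$. This function is nondecreasing in $K$ and in $a$, and it is 1-Lipschitz in $a$. It satisfies $a-a^2/(2K)\le g_K(a)\le a$.

We must show that $\Gamma(\delta,K)=1+2\delta\,g_K(\frac12\ln\frac1\delta)+O(\delta)$. By (1), we may assume $\delta\le1/2500$ for this claim.

**Step 1: Upper bound.** Consider a network with $k\le K$ classes, ordered by decreasing period. Let $z_c$ be $\sqrt\delta$ plus the total share of the first $c$ classes. The inequality of arithmetic and geometric means gives

$$\sum_i\frac{\mu_i^2}{\rho(\tau_i)+\sqrt\delta}\le\delta\sum_{c=1}^k\Big(1-\frac{z_{c-1}}{z_c}\Big)\le\delta\,g_k\Big(\ln\frac{z_k}{z_0}\Big)\le\delta\,g_K\Big(\tfrac12\ln\tfrac1\delta\Big)+\delta\ln2.\tag{24}$$

Theorem 4 and the inequality $J^*/L_B-1\le G^*$ give the upper bound.

**Step 2: Lower bound.** Take (6) with $N=\lceil1/\delta\rceil$ and $k=\min\{K,\lceil\ln^2N\rceil\}$. Distinct periods differ by a factor of at least $N^8$. Thus $\rho(N^{-7}\tau_i)=N_c/N$ for $N_{c-1}<i\le N_c$. Theorem 3, applied with share bound $1/N$, gives

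$$NG^*\ge2\big(1-2N^{-1/4}\big)\big(1-N^{-8}\big)\sum_{c=1}^k\frac{N_c-N_{c-1}}{N_c+N\eta}-\frac{60}{N\eta^2}.\tag{25}$$

Choose $\eta=2/\sqrt N$. Deleting $N\eta$ from the denominators increases the first summand by at most 1. By (2), it increases the others by at most $2\sqrt N/N_1\le2$ in total. Also $N_{c-1}/N_c\le N^{-1/(2k)}+N^{-1/2}$. The sum in (25) is therefore at least

$$g_k\big(\tfrac12\ln N\big)-k/\sqrt N-3\ \ge\ g_K\big(\tfrac12\ln\tfrac1\delta\big)-O(1).$$

The prefactors in (25), the ratio $L_0/L_B$ and the ratio $1/(N\delta)$ together introduce a relative error $O(N^{-1/4})$. Since $N^{-1/4}\ln N$ is bounded, this changes the result by $O(\delta)$. The lower bound follows.

For fixed $k$, choose $\eta=N^{-1/2+1/(4k)}$ in (25) instead. As $N\to\infty$, every summand tends to 1 and the last term tends to 0. This proves the final claim of Theorem 5.

**Step 3: Separated networks.** Under the assumptions of Corollary 6, $\rho(\delta^7\tau_i)=\rho(\tau_i)$. Apply (4) with $\eta=2\sqrt\delta$. By (2), replacing $2\sqrt\delta$ with $\sqrt\delta$ in the denominators changes the sum by at most $\delta$.

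By (24), which holds for every $\delta$, the sum is $O(\delta\ln(1/\delta))$. The factors $1-2\delta^{1/4}$ and $\kappa_i\ge1-1/\ln(1/\delta)$ therefore change it by $O(\delta)$. The resulting lower bound matches (5). ∎
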